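# Dynamic Online-Advertising Auctions as Sorting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Menache, Ozdaglar, Srikant and Acemoglu found the revenue-maximizing auction for one advertising slot that is offered over finitely many periods to bidders who leave after a sale. For independent, regular values and known, constant selling probabilities, it ranks the bidders by selling probability times virtual valuation. We give a short, self-contained proof. Once the sales are drawn in advance and discounting is replaced by a random deadline $L$, the scheduling problem asks only for the $L$ largest positive entries of a list. No induction, interchange of actions or index theorem is needed. The same construction shows that the rule is monotone and gives every bidder's payment in closed form.

## 1. INTRODUCTION

A website that sells one advertising slot repeatedly must decide both whom to display and what to charge. In the model of Menache et al. [7], bidder $i$ has a private value for selling one item. Each display sells the item with a known probability $q_i$, after which the bidder leaves. The main result of [7] is that, for independent regular values, an optimal auction serves the bidders with positive virtual valuation $\nu_i$ in decreasing order of $q_i\nu_i$. This is the *$q\nu$ rule*.

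In this paper we reprove that result for every finite horizon and every discount factor $0<\delta\le 1$. The reduction from revenue to virtual surplus is Myerson's [8], and we include its proof. What we simplify is the scheduling step, which [7] handles by induction on the horizon and an exchange of two actions at a random time.

The idea is the following. Suppose that bidder $i$ will need $G_i$ displays to sell, and list $G_i$ copies of the number $q_i\nu_i$ for each $i$. Each display uses up one entry of the list. Discounting amounts to counting only the displays made before an independent random deadline $L$. Any rule therefore collects at most $L$ entries, and the $q\nu$ rule collects the largest positive ones.

**Related Work.** The proof in [7] follows the interchange argument of Buyukkoc, Varaiya and Walrand [3] for the $c\mu$ rule; see also [2]. Those queueing results allow arrivals, which we do not treat. The optimality of greedy ordering for a knapsack with exponential item sizes goes back to [5]. Kakade, Lobel and Nazerzadeh [6] combine virtual valuations with Gittins indices in a richer, infinite-horizon auction model.

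Two works are closest to our argument. Slivkins [9] studies undiscounted ad allocation with budgets. He states that the greedy order is optimal and uses it as a benchmark. His regret analysis draws each advertiser's clicks in advance and expresses expected reward through display counts, exactly as we do. Weber [10] proves the Gittins index theorem without interchanges, by defining nonincreasing prevailing charges and interleaving them in sorted order. Specialized to the present problem, his argument produces our list and ends with a rearrangement inequality for discounted sums.

The remaining ingredients are also known. Reading a discount factor as a survival probability is standard (see, e.g., [4]). So are bounding a policy by a problem whose randomness is revealed in advance [1], and viewing a position auction as a mixture of multi-unit auctions.

Our contribution is the combination, and we claim no new general technique. The deadline, a probabilistic form of summation by parts, makes the rearrangement step unnecessary. The same two random objects then settle optimality, monotonicity and payments. The saving is substantial compared with the interchange proof. Compared with what one can extract from [9, 10], it is modest for the scheduling step alone.

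**Paper structure.** Section 2 sets up the model, and Section 3 reduces revenue to virtual surplus. Section 4 states the main theorem and the payment formula, and extends the theorem to several items per bidder. Section 5 concludes. All proofs are in Appendix A. Theorems 1–3 correspond to the theorems with the same numbers in [7].

## 2. SINGLE SLOT AUCTION

### 2.1 Model

There are $N$ bidders and one slot, available in periods $m=0,\dots,M-1$. All parties discount by the same factor $\delta\in(0,1]$.

**Values.** Bidder $i$ privately knows the value $t_i$ of selling its item. The values are independent, and $t_i$ has distribution function $F_i$ with a continuous positive density $f_i$ on $T_i=[a_i,b_i]$. The *virtual valuation* is
$$\nu_i(s)=s-\frac{1-F_i(s)}{f_i(s)}.$$

**Sales.** A display of bidder $i$ results in a sale with known probability $q_i$, independently of the past. The website observes the sale, and the bidder leaves. We take $q_i\in(0,1]$, since displaying a bidder with $q_i=0$ is the same as leaving the slot empty.

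### 2.2 Mechanisms

As in [7], the bidders report their values once, at the start, and the website commits to an allocation rule $p$ and a payment rule $x$. In each period, $p$ displays at most one of the remaining bidders. The choice may be randomized and may depend on the reports and on the whole history. All rules are measurable, and expected payments are finite.

For a vector of reports $t$, let $\hat p_i^m(t)$ be the probability that $i$ is displayed in period $m$. Its discounted selling probability is
$$\tilde p_i(t)=q_i\sum_{m=0}^{M-1}\delta^m\hat p_i^m(t). \tag{1}$$
Let $\tilde x_i(t)$ be its expected discounted payment. Any prescribed $\tilde x_i(t)$ can be collected in period $0$. We allow payments of either sign, but those of the optimal mechanism in Section 4 are nonnegative.

### 2.3 Utilities and Feasibility

Averaging over the values of the other bidders, put
$$Q_i(s)=\mathbb E\,\tilde p_i(s,t_{-i}),\qquad X_i(s)=\mathbb E\,\tilde x_i(s,t_{-i}),\qquad U_i(s)=sQ_i(s)-X_i(s).$$
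A mechanism is *feasible* if it is individually rational and incentive compatible, that is, if for all $i$ and all $s,s'\in T_i$,
$$U_i(s)\ge 0,\qquad U_i(s')\ge s'Q_i(s)-X_i(s). \tag{2}$$
It is *optimal* if it maximizes the revenue $U_0=\sum_i\mathbb E\,X_i(t_i)$ among feasible mechanisms.

## 3. CHARACTERIZATION OF OPTIMAL MECHANISMS

Call $p$ *monotone* if every $Q_i$ is nondecreasing. Define the *virtual surplus*
$$V(p,t)=\sum_i\nu_i(t_i)\,\tilde p_i(t)=\sum_i q_i\nu_i(t_i)\sum_{m=0}^{M-1}\delta^m\hat p_i^m(t). \tag{3}$$

**Theorem 1.** *Every feasible mechanism has a monotone allocation rule and satisfies $U_0\le\mathbb E\,V(p,t)$. Conversely, if $p$ is monotone, the payments*
$$\tilde x_i(t)=t_i\,\tilde p_i(t)-\int_{a_i}^{t_i}\tilde p_i(s,t_{-i})\,ds \tag{4}$$
*make it feasible, with $U_0=\mathbb E\,V(p,t)$. Hence a rule that maximizes $\mathbb E\,V(p,t)$ among monotone rules, together with (4), is an optimal mechanism.*

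## 4. THE REGULAR CASE

The problem is *regular* if every $\nu_i$ is strictly increasing.

### 4.1 Optimal Allocation

Given $t$, call $c_i=q_i\nu_i(t_i)$ the *index* of bidder $i$. The *$q\nu$ rule* takes the bidders of positive index in nonincreasing order of index, with ties broken arbitrarily. It displays each of them until it sells or the auction ends, and it displays no other bidder.

The following is the main theorem.

**Theorem 2.**

*(a) For every $t$, the $q\nu$ rule maximizes $V(p,t)$ over all allocation rules. If $\delta<1$ and the indices are distinct and nonzero, every maximizer almost surely makes the same displays as the $q\nu$ rule.*

*(b) If the problem is regular, the $q\nu$ rule is monotone, and with the payments (4) it is an optimal mechanism.*

Uniqueness does need a restriction. If $\delta=1$, $M=N=2$ and $q_1=q_2=1$, two bidders of positive index may be served in either order.

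### 4.2 Optimal Payments

Assume regularity and fix $t$. Number the bidders of positive index $1,\dots,n$ in their order of service, and the other bidders $n+1,\dots,N$. For $1\le k\le n$, let
$$\pi_k=\sum_{j=k}^{M}\delta^{j-1}\sum_{\substack{l_1+\dots+l_k=j-k\\ l_1,\dots,l_k\ge0}}\ \prod_{h=1}^k q_h(1-q_h)^{l_h}, \tag{5}$$
and put $\pi_{n+1}=0$. Let $\gamma_k=c_k$ for $k\le n$, and $\gamma_{n+1}=0$. For $i\le n$ and $i\le k\le n+1$, define the threshold
$$\theta_{i,k}=\min\{s\in T_i:\ q_i\nu_i(s)\ge\gamma_k\}.$$
This is the lowest bid with which $i$ matches the index of bidder $k$ or, for $k=n+1$, meets the reserve.

**Theorem 3.** *In the regular case, the payments (4) for the $q\nu$ rule are zero for $i>n$, and for $i\le n$ they are*
$$\tilde x_i(t)=\sum_{k=i}^{n}(\pi_k-\pi_{k+1})\,\theta_{i,k+1}\ \ge\ 0. \tag{6}$$

The proof identifies $\pi_k-\pi_{k+1}$ as the probability that exactly $k$ items sell before the deadline. Thus (6) is the expected payment in a $(k+1)$st-price auction with a random number $k$ of winners.

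Since $\pi_k=0$ for $k>M$, the case $i=1$ can be written as
$$\tilde x_1(t)=\theta_{1,2}\,\pi_1-\sum_{k=2}^{\min\{M,n\}}(\theta_{1,k}-\theta_{1,k+1})\,\pi_k .$$
This is the one-shot payment of [7, Eq. (17)], with two adjustments. Our thresholds are confined to $T_1$, and the upper limit of the sum is $\min\{M,n\}$, where [7] has $\min\{M,n-1\}$.

The extra term is needed. Take $M=N=2$, $q_1=q_2=1$, values uniform on $[0,1]$, and $t_1>t_2>1/2$. Then (4) gives $(1-\delta)t_2+\delta/2$, whereas the formula without the term $k=2$ does not depend on $\delta$.

### 4.3 Several Items per Bidder

Suppose, as in [7, Appendix C], that bidder $i$ has a known number $J_i\ge1$ of items, with the same $t_i$ and $q_i$ for each, and leaves when all are sold. Then (1) is its expected discounted number of sales, and the $q\nu$ rule keeps each bidder in the slot until it leaves.

**Proposition 4.** *Theorems 1 and 2 remain true in this model.*

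## 5. CONCLUSION

With one slot and constant selling probabilities, the number of displays that a bidder needs does not depend on the schedule. This turns the scheduling part of the auction problem into the selection of the largest entries of a list.

The argument does not extend to several slots. There a bidder cannot hold two slots at once, so the largest entries need not be available together, and [7, Appendix D] reports an instance in which the $q\nu$ rule is suboptimal.

## APPENDIX

## A. PROOFS

**Proof of Theorem 1.** The argument is Myerson's [8]. Incentive compatibility says that $U_i(s')\ge U_i(s)+(s'-s)Q_i(s)$ for all $s,s'$. Equivalently, for $s<s'$,
$$(s'-s)Q_i(s)\le U_i(s')-U_i(s)\le(s'-s)Q_i(s').$$
These inequalities hold if and only if $Q_i$ is nondecreasing and
$$U_i(s)=U_i(a_i)+\int_{a_i}^sQ_i(r)\,dr. \tag{7}$$
For "only if", sum them over finer and finer partitions of $[a_i,s]$. For "if", bound the integral over $[s,s']$ by the endpoint values of $Q_i$.

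Given (7), Fubini's theorem yields $\mathbb E\,U_i(t_i)=U_i(a_i)+\int_{T_i}Q_i(r)(1-F_i(r))\,dr$. Since $X_i(s)=sQ_i(s)-U_i(s)$, we get $\mathbb E\,X_i(t_i)=\mathbb E[\nu_i(t_i)Q_i(t_i)]-U_i(a_i)$. Summing over $i$,
$$U_0=\mathbb E\,V(p,t)-\sum_iU_i(a_i).$$
In a feasible mechanism $U_i(a_i)\ge0$, which proves the bound. Conversely, the payments (4) give (7) with $U_i(a_i)=0$, so $U_i\ge 0$. If $p$ is monotone, the mechanism is therefore feasible and attains the bound. □

**Proof of Theorem 2(a).** Give bidder $i$ its own sequence of independent coins with head probability $q_i$, and let its $r$th display be a sale when its $r$th coin is heads. Every display reads a fresh coin, so this reproduces the model under any rule. Let $G_i$ be the position of the first head.

Independently of everything else, draw $L\in\{1,\dots,M\}$ with $\mathbb P(L>m)=\delta^m$ for $0\le m<M$. The rule sees neither $L$ nor the unread coins. Let $D_i$ count the displays of $i$ in periods $0,\dots,L-1$. Then $\mathbb E\,D_i=\sum_m\delta^m\hat p_i^m(t)$, so
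$$V(p,t)=\mathbb E\sum_ic_iD_i. \tag{8}$$

Now fix all the random draws, and form a list with $G_i$ copies of $c_i$ for each $i$. Every rule has $D_i\le G_i$ and $\sum_iD_i\le L$, so $\sum_ic_iD_i$ is a sum of at most $L$ entries of the list. The $q\nu$ rule takes the $L$ largest positive entries, or all positive entries if there are fewer than $L$. No choice of at most $L$ entries has a greater sum. Taking expectations in (8) proves optimality.

For uniqueness, note that any maximizer must attain this greatest sum almost surely. If $\delta<1$, the independent variable $L$ takes each value $1,\dots,M$ with positive probability. The maximizer therefore has the same partial sums as the $q\nu$ rule, and so collects the same index in every period, counting an empty slot as $0$. Distinct nonzero indices determine the displays. □

**Proof of Theorem 2(b).** Under the $q\nu$ rule, $\tilde p_i(t)=0$ if $c_i\le0$. Otherwise, let $B$ be the set of bidders served before $i$. By (1) and the independence of $L$, $\tilde p_i(t)$ is the probability that $i$ sells in one of the first $L$ periods:
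$$\tilde p_i(t)=\mathbb P\Big(G_i+\sum_{j\in B}G_j\le L\Big). \tag{9}$$
By regularity, raising $t_i$ strictly raises $c_i$. A positive index then stays positive, and $B$ can only shrink, however ties are broken. Hence $\tilde p_i$ is nondecreasing in $t_i$, and the rule is monotone. By part (a) it maximizes $\mathbb E\,V(p,t)$, so Theorem 1 applies. □

**Proof of Theorem 3.** A bidder $i>n$ is never displayed at any bid $s\le t_i$, so (4) is zero.

For $k\le n$, the inner sum in (5) is $\mathbb P(G_1+\dots+G_k=j)$, and $\delta^{j-1}=\mathbb P(L\ge j)$. Thus
$$\pi_k=\mathbb P(G_1+\dots+G_k\le L),$$
the probability that at least $k$ items sell before the deadline. In particular, $\pi_k\ge\pi_{k+1}$.

Let $i\le n$. By (9), $\tilde p_i(t)=\pi_i$, and by regularity $t_i=\theta_{i,i}\ge\dots\ge\theta_{i,n+1}\ge a_i$. A bid below $\theta_{i,n+1}$ is never displayed. A bid $s\in(\theta_{i,k+1},\theta_{i,k})$ has $\gamma_{k+1}<q_i\nu_i(s)<\gamma_k$, so $B=\{1,\dots,k\}\setminus\{i\}$, and (9) gives $\tilde p_i(s,t_{-i})=\pi_k$. Substituting in (4),
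$$\tilde x_i(t)=\theta_{i,i}\,\pi_i-\sum_{k=i}^n(\theta_{i,k}-\theta_{i,k+1})\,\pi_k=\sum_{k=i}^n(\pi_k-\pi_{k+1})\,\theta_{i,k+1}.$$
Each term is nonnegative, because $\theta_{i,k+1}\ge\nu_i(\theta_{i,k+1})\ge0$. □

**Proof of Proposition 4.** The proof of Theorem 1 is unchanged. In the proof of Theorem 2(a), let $G_i$ be the position of the $J_i$th head; nothing else changes. In the proof of Theorem 2(b), replace (9) by
$$\tilde p_i(t)=q_i\,\mathbb E\,D_i=q_i\,\mathbb E\min\Big\{G_i,\Big(L-\sum_{j\in B}G_j\Big)^{+}\Big\},$$
which again cannot decrease when $B$ shrinks. □
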